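# A Separation of Concept Classes with Equal Correlation Matrices in the Agnostic Statistical Query Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a fixed distribution, weak and strong learnability in Kearns' Statistical Query model can be read off from the correlation matrix of the concept class. We show that the polynomial bounds behind these characterizations have no counterpart for agnostic learning. We construct two explicit classes of $\pm1$-valued concepts with the same correlation matrix whose agnostic complexities at accuracy $\varepsilon$ are $N^{\Theta(\sqrt{\log(1/\varepsilon)})}$ and $N^{\Theta(\log(1/\varepsilon))}$. Here $N$ is a power of two, $1/N\le\varepsilon\le2^{-25}$, and complexity bounds both the number of queries and the inverse tolerance. Up to constants in the exponent, these are the easiest and the hardest class with that matrix. Thus, for every accuracy $\varepsilon(n)=n^{-o(1)}$ that tends to zero, the correlation matrix does not decide whether complexity polynomial in $n$ suffices. For Massart noise, a simpler example gives an exponential gap. We leave open whether the matrix decides agnostic learnability with complexity polynomial in $n$ and $1/\varepsilon$, but show that the degree of the polynomial can jump from $O(c)$ to $\Omega(c^2)$. All bounds are information-theoretic.

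## 1 Introduction

A learner in the Statistical Query (SQ) model of Kearns [12] sees approximate expectations in place of labeled examples. When the distribution on the domain is known, the power of such a learner is governed by the pairwise correlations of the concepts. Blum et al. [3] proved this for weak learning, and Yang [19] gave a lower bound in terms of the eigenvalues of the correlation matrix. Simon [16] extended the algebraic approach to strong learning. Szörényi [18] simplified Simon's dimension and expressed it directly through pairwise correlations. In particular, two concept classes with the same correlation matrix are either both strongly learnable or both not.

How far does this approach reach? The next case to consider is agnostic learning [13], where the labels are arbitrary and the learner competes with the best concept in the class. Feldman [9] characterized its SQ complexity, but his parameter refers to the values of the concepts and not only to their correlations.

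There are reasons to hope for an algebraic parameter. The number of random examples needed is governed by covering numbers [1], which depend only on the correlation matrix. Moreover, rapid decay of the eigenvalues leads to an agnostic SQ learner, as in Lemma 5 below.

We show that no parameter of the correlation matrix is polynomially related to the agnostic SQ complexity. This remains true if we permit a polynomial change of the accuracy and factors polylogarithmic in the size of the class. Our example consists of the translates of a familiar predicate, the invertibility of a matrix over $\mathbb F_2$, and of a class of parities with the same correlations.

**Work related to our result:** Kalai et al. [10] showed that approximation in the $L_1$-norm suffices for agnostic learning. Converses are known for suitably symmetric classes under product distributions [5] and under the Gaussian distribution [7]. The correlation matrix, by contrast, describes approximation in the $L_2$-norm.

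A detour through $L_2$ is known to be lossy. For the ReLU function, the degrees of approximation in the two norms are $\Theta(\varepsilon^{-1})$ and $\Theta(\varepsilon^{-4/3})$ [7], and [14] removes a loss of this kind for sets of bounded Gaussian surface area. These gaps disappear under a polynomial change of $\varepsilon$. Ours does not, and it holds for arbitrary spaces of approximating functions (Corollary 4). We are not aware of an earlier separation, in the agnostic SQ model, of classes with equal correlation matrices.

**Structure of the paper:** Section 2 fixes the model. Section 3 recalls the two standard arguments for upper and lower bounds. Section 4 contains the main result, its proof and its consequences. Section 5 treats Massart noise and closes with the remaining questions.

## 2 Definitions and Notations

**Concepts and Correlations:** Let $X$ be a finite domain with a known distribution $D$. We write $\langle h,h'\rangle_D=\mathbb E_D[hh']$ and $\|h\|_D=\langle h,h\rangle_D^{1/2}$. A concept class $\mathcal F$ is an indexed family of functions $X\to\{\pm1\}$. Its *correlation matrix* is given by $C_{\mathcal F}[f,f']=\langle f,f'\rangle_D$.

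**Agnostic Learning in the SQ Model:** A *target* is any function $\psi:X\to[-1,1]$. The value $\psi(x)$ is the expected label of $x$, so a concept $f$ errs with probability $(1-\langle f,\psi\rangle_D)/2$. On a query $(h,\tau)$, the oracle may return any number within $\tau$ of $\langle h,\psi\rangle_D$. Since $D$ is known, general statistical queries reduce to queries of this form [4]. The learner achieves *accuracy* $\varepsilon$ if its final hypothesis $h_*$ satisfies
$$\langle h_*,\psi\rangle_D\ \ge\ \max_{f\in\mathcal F}\langle f,\psi\rangle_D-\varepsilon .$$

**Agnostic Learning Complexity:** $\mathrm{ASLC}_{\mathcal F}(\varepsilon)$ is the smallest integer $q$ such that $q-1$ queries of tolerance $1/q$ suffice to achieve accuracy $\varepsilon$, for every target and every oracle.

Our results do not depend on the remaining conventions. The upper bounds use deterministic, non-adaptive learners with $[-1,1]$-valued queries and a hypothesis from $\mathcal F$. The lower bounds hold for randomized learners that succeed with probability $2/3$ and use any queries and hypotheses of $D$-norm at most $1$.

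**Notations and Facts about Binary Matrices:** Logarithms are to base $2$. Let $\mathbb M=\mathbb F_2^{k\times k}$. The characters of its additive group are
$$\chi_S(A)=(-1)^{\sum_{i,j}S_{ij}A_{ij}}\qquad(S\in\mathbb M),$$
and $\hat g(S)=\mathbb E_A[g(A)\chi_S(A)]$. Expectations over matrices and vectors refer to the uniform distribution.

We set $\pi_m=\prod_{i=1}^m(1-2^{-i})$. This sequence decreases, $\pi_0=1$, and $1/4\le\pi_m\le1/2$ for $m\ge1$. There are $2^{m^2}\pi_m$ invertible $(m\times m)$-matrices. The number of matrices of rank $t$ in $\mathbb M$ is
$$N_t=\prod_{i=0}^{t-1}\frac{(2^k-2^i)^2}{2^t-2^i}=2^{2kt-t^2}\,\frac{\pi_k^2}{\pi_t\,\pi_{k-t}^2}. \tag{1}$$
Substituting $t=k-j$ gives
$$\Pr_A[\dim\ker A=j]=2^{-j^2}\frac{\pi_k^2}{\pi_{k-j}\,\pi_j^2}\le4\cdot2^{-j^2}. \tag{2}$$
At most $2^{2kt}$ matrices have rank at most $t$, since each is the product of a $(k\times t)$-matrix and a $(t\times k)$-matrix.

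## 3 Known Bounds on the Agnostic Learning Complexity

The first lemma is a query version of the principle from [10]. The second is the second-moment argument of [3, 19], applied to noisy targets as in [5, 9]. We include the proofs to fix the constants.

**Lemma 1.** *Let $h_1,\dots,h_m:X\to[-1,1]$. Assume that for every $f\in\mathcal F$ there is a function $p_f=\sum_ic_{f,i}h_i$ with $\sum_i|c_{f,i}|\le M$ and $\mathbb E_D|f-p_f|\le\varepsilon/4$. Then*
$$\mathrm{ASLC}_{\mathcal F}(\varepsilon)\le\max\{m+1,\lceil4M/\varepsilon\rceil\}.$$

*Proof.* Ask each $h_i$ with tolerance at most $\varepsilon/(4M)$. The answers determine every $\langle p_f,\psi\rangle_D$ up to $\varepsilon/4$. Since $|\psi|\le1$, they determine every $\langle f,\psi\rangle_D$ up to $\varepsilon/2$. Return a concept with the largest estimate. □

**Lemma 2.** *Let $(\psi_B)$ be a finite family of targets, each having correlation at least $2\gamma$ with some concept from $\mathcal F$. Assume that*
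$$\mathbb E_B\langle h,\psi_B\rangle_D^2\le\lambda\le\gamma^2/3\qquad\text{whenever }\|h\|_D\le1 .$$
*If $q-1$ queries of tolerance $1/q$ achieve accuracy $\gamma$ on these targets, then $q\ge(3\lambda)^{-1/3}$.*

*Proof.* Let the oracle answer $0$ whenever this is allowed. Fix the random bits of the learner and consider the run in which all answers are $0$. By Markov's inequality, at most a fraction $\lambda q^3$ of the targets have correlation exceeding $1/q$ in absolute value with one of its queries. At most a fraction $\lambda/\gamma^2\le1/3$ have correlation at least $\gamma$ with its hypothesis. On every other target, this run takes place and fails. Averaging over the random bits gives $2/3\le\lambda q^3+1/3$. □

## 4 Agnostic Learning and the Correlation Matrix

We need a class that is much easier to approximate in $L_1$ than in $L_2$. If the approximating functions were uniformly bounded, the two errors would be polynomially related. They must therefore take huge values on rare instances, and no other small family of functions may be able to avoid this. Our plan is as follows:

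- We pair every class of translates with a class of parities that has the same correlation matrix.
- For the invertibility predicate, we compute the eigenvalues of this matrix. Those belonging to rank $t$ have total weight about $2^{-t}$.
- We approximate the predicate by characters of rank at most $t$, with an $L_1$-error of only about $2^{-t^2/2}$.

### 4.1 Central Definitions and Main Result

Let $g:\mathbb M\to\{\pm1\}$ take the value $1$ exactly on the invertible matrices, and put $w(S)=\hat g(S)^2$. By Parseval's identity, $w$ is a probability distribution on $\mathbb M$.

**Definition 1 (Translates and Parities).** *The following classes have domain $\mathbb M$ and are indexed by $B\in\mathbb M$.*

1. *$\mathcal F_k$ consists of the concepts $f_B(A)=g(A+B)$, under the uniform distribution.*
2. *$\mathcal P_k$ consists of the concepts $f'_B(S)=\chi_S(B)$, under the distribution $w$.*

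The passage from $\mathcal F_k$ to $\mathcal P_k$ is the Fourier representation of a translation-invariant kernel, familiar from random features [15].

**Lemma 3.** *Both classes have the correlation matrix*
$$C_k[B,B']=\sum_Sw(S)\chi_S(B)\chi_S(B').$$

*Proof.* For $\mathcal P_k$ this is the definition. For $\mathcal F_k$, apply Plancherel's identity to $\hat f_B(S)=\hat g(S)\chi_S(B)$. □

The difference between the two distributions is immaterial. Replace each instance $A$ of the first class by $2^{k^2}$ copies, and each instance $S$ of the second by $4^{k^2}w(S)$ copies, which is an integer. Both classes then live on $\{0,1\}^{2k^2}$ with the uniform distribution. Averaging targets and queries over the copies shows that all bounds below carry over.

**Theorem 1.** *Let $k\ge13$ and $\ell\ge1$ be integers, and let $\varepsilon=2^{-\ell}$. For the two lower bounds, assume in addition that $25\le\ell\le k^2$. Then*
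$$\log\mathrm{ASLC}_{\mathcal F_k}(\varepsilon)\ \le\ 2k(\sqrt{2\ell}+4)+\ell+4, \tag{3}$$
$$\log\mathrm{ASLC}_{\mathcal P_k}(\varepsilon)\ \ge\ \tfrac13k\min\{k,\ell-4\}-1 . \tag{4}$$
*Furthermore, every concept class $\mathcal H$ with correlation matrix $C_k$, over any domain and distribution, satisfies*
$$\tfrac13k\lfloor\sqrt\ell\rfloor-1\ \le\ \log\mathrm{ASLC}_{\mathcal H}(\varepsilon)\ \le\ 2k\min\{k,2\ell+5\}+\ell+2 . \tag{5}$$

For $N=2^k$ and $25\le\ell\le k$, the complexities of $\mathcal F_k$ and $\mathcal P_k$ are thus $N^{\Theta(\sqrt\ell)}$ and $N^{\Theta(\ell)}$. By (5), these are the two ends of the range that the matrix $C_k$ permits. Monotonicity extends the statement to accuracies that are not powers of two.

### 4.2 A Detour on the Spectrum of the Invertibility Predicate

The character sum in the next proof is classical. It gives eigenvalues of Delsarte's scheme of bilinear forms [6], and sums of this kind were used in communication complexity in [17].

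**Lemma 4.** *Let $1\le t\le k$, and let $W_t$ be the total weight under $w$ of the matrices of rank $t$. Then*
$$2^{-t-1}\le W_t\le2^{-t+1},\qquad\text{and}\qquad w(S)\le2^{2-(k+1)t}\ \text{ if }\operatorname{rk}S=t .$$

*Proof.* Let $Z(k,t)$ be the sum of $\chi_S(A)$ over all invertible $A$, where $S$ has rank $t$. Since $\chi_{PSQ}(A)=\chi_S(P^\top AQ^\top)$, we may take $S$ to be diagonal, with ones in the last $t$ positions.

Fix the first $k-1$ columns of $A$. They span a hyperplane $H$. The last column $a$ contributes the factor
$$\sum_{a\notin H}(-1)^{a_k}=-\sum_{a\in H}(-1)^{a_k}.$$
This equals $-2^{k-1}$ if $H=\{a:a_k=0\}$, and $0$ otherwise. Hence $Z(k,t)=-2^{k-1}Z(k-1,t-1)$. Together with $Z(m,0)=2^{m^2}\pi_m$, this yields
$$\hat g(S)=2\cdot2^{-k^2}Z(k,t)=2(-1)^t\,\pi_{k-t}\,2^{-kt+t(t-1)/2}.$$
The bound on $w(S)$ follows from $t\le k$. Multiplying $w(S)$ by (1), we get
$$W_t=\frac{4\pi_k^2}{\pi_t}\,2^{-t}.$$
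The bounds on $W_t$ follow from $1/4\le\pi_k\le\pi_t\le1/2$. □

This spectrum is visible in every class $\mathcal H=(\varphi_B)_{B\in\mathbb M}$ with correlation matrix $C_k$. Define the *components* of $\mathcal H$ by
$$h_S=\mathbb E_B[\chi_S(B)\,\varphi_B].$$
They take values in $[-1,1]$. Fourier inversion in the index $B$ and the formula for $C_k$ give
$$\varphi_B=\sum_S\chi_S(B)h_S,\qquad\|h_S\|_D^2=w(S),\qquad\langle h_S,h_T\rangle_D=0\ \text{ for }S\ne T. \tag{6}$$

Without noise, all these classes are easy to learn. If $S$ has a single one, in position $(i,j)$, then $\langle h_S,\varphi_B\rangle_D=(-1)^{B_{ij}}w(S)$ and $w(S)\ge2^{-2k-2}$. So $k^2$ queries of tolerance $2^{-2k-3}$ identify the target.

### 4.3 Proof of the Main Result

We begin with the upper bound that the eigenvalues provide.

**Lemma 5.** *The upper bound in (5) holds.*

*Proof.* Let $t=\min\{k,2\ell+5\}$ and $p_B=\sum_{\operatorname{rk}S\le t}\chi_S(B)h_S$. If $t=k$, then $p_B=\varphi_B$. Otherwise, by (6) and Lemma 4,
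$$\mathbb E_D|\varphi_B-p_B|\le\|\varphi_B-p_B\|_D=\Big(\sum_{s>t}W_s\Big)^{1/2}\le2^{(1-t)/2}=\varepsilon/4 .$$
Apply Lemma 1, with at most $2^{2kt}$ functions and $M=2^{2kt}$. □

For the translates, interpolation does much better than truncation.

**Lemma 6.** *For $1\le t\le k$ there is a function $p:\mathbb M\to\mathbb R$, spanned by the characters of rank at most $t$, such that*
$$\sum_S|\hat p(S)|\le2^{2kt+2}\qquad\text{and}\qquad\mathbb E_A|g(A)-p(A)|\le2^{5-t(t+3)/2}.$$
*If $t=k$, then $p=g$.*

*Proof.* The size of the kernel of $A$ is
$$K(A)=\sum_{v\in\mathbb F_2^k}\mathbb E_u(-1)^{u^\top Av}=2^{-k}\sum_{u,v}\chi_{uv^\top}(A).$$
This is a combination of characters of rank at most $1$, with nonnegative coefficients that sum to $2^k$. Put
$$P=\prod_{i=1}^t\frac{2^i-K}{2^i-1},\qquad p=2P-1 .$$
Rank is subadditive, so $p$ involves only characters of rank at most $t$. The absolute coefficients of each factor sum to at most $2^{k+1}$. Those of $p$ therefore sum to at most $2\cdot2^{(k+1)t}+1\le2^{2kt+2}$.

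Let $j=\dim\ker A$. Then $P(A)=1$ if $j=0$, and $P(A)=0$ if $1\le j\le t$. In both cases $p(A)=g(A)$. If $j>t$, then
$$|g(A)-p(A)|=2|P(A)|\le\frac{2\cdot2^{jt}}{2^{t(t+1)/2}\,\pi_t}\le8\cdot2^{jt-t(t+1)/2}.$$
With (2), we obtain
$$\mathbb E_A|g-p|\le32\cdot2^{-t(t+1)/2}\sum_{j>t}2^{-j(j-t)}\le32\cdot2^{-t(t+1)/2}\cdot2^{-t}.\qquad\square$$

Up to factors $2^{O(t)}$, the error has size $2^{t^2/2}$ on a set of probability $2^{-t^2}$. Its first moment is tiny, while its second moment is not. This is a quantitative relative of the distinction between $L_1$- and $L_2$-density of polynomials in the classical moment problem [2].

To prove (3), take $t=\min\{k,\lceil\sqrt{2\ell}\rceil+3\}$. Either $t=k$, or $t(t+3)/2\ge\ell+9$. In both cases the error in Lemma 6 is at most $\varepsilon/4$. The translate $p(\cdot+B)$ approximates $f_B$ equally well, and its Fourier coefficients differ from those of $p$ only in sign. Lemma 1 gives $\mathrm{ASLC}_{\mathcal F_k}(\varepsilon)\le2^{2kt+\ell+4}$, which implies (3).

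For the lower bounds, we delete the components of low rank from the concepts. Everything depends on how much the remainder has to be scaled down to become a legal target.

**Lemma 7.** *Let $k\ge13$, $1\le t\le k$ and $0<\beta\le1$. Let $\rho_0,\dots,\rho_k\in[0,\beta]$ satisfy $\rho_s=0$ for $s<t$ and $\rho_t\ge\beta/4$. Let $\mathcal H$ have correlation matrix $C_k$, and assume that all functions*
$$\psi_B=\sum_S\rho_{\operatorname{rk}S}\,\chi_S(B)\,h_S$$
*take values in $[-1,1]$. Then $\mathrm{ASLC}_{\mathcal H}(\varepsilon)\ge2^{kt/3-1}$ for every $\varepsilon\le\beta2^{-t-4}$.*

*Proof.* Put $\gamma=\beta2^{-t-4}$ and $\lambda=\beta^22^{2-(k+1)t}$. By (6) and Lemma 4,
$$\langle\psi_B,\varphi_B\rangle_D=\sum_{s\ge t}\rho_sW_s\ge\frac\beta4\cdot2^{-t-1}=2\gamma .$$
For $\|h\|_D\le1$, the orthogonality of the characters and Bessel's inequality give
$$\mathbb E_B\langle h,\psi_B\rangle_D^2=\sum_S\rho_{\operatorname{rk}S}^2\,\langle h,h_S\rangle_D^2\le\beta^2\max_{\operatorname{rk}S\ge t}w(S)\le\lambda .$$
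Moreover, $\lambda/\gamma^2=2^{10-(k-1)t}\le1/4$. Lemma 2 applies, and $1/(3\lambda)\ge2^{kt-3}$. □

For the parities, no scaling is needed. The component $h_S$ of $\mathcal P_k$ is the indicator function of the instance $S$. We may therefore take $\beta=\rho_t=1$ and set all other $\rho_s$ to zero. The choice $t=\min\{k,\ell-4\}$ proves (4).

For a general class, we obtain bounded targets from signed combinations of noise operators. This device is well known in analysis on the Boolean cube, see for example [8]. Here the noise is the addition of a random matrix $uv^\top$.

**Lemma 8.** *The lower bound in (5) holds.*

*Proof.* For a family $\xi=(\xi_B)_{B\in\mathbb M}$ of functions on $X$ and for $i\ge0$, define
$$(R_i\xi)_B=\frac{\xi_B-2^i\,\mathbb E_{u,v}[\xi_{B+uv^\top}]}{1+2^i}.$$
If all members of $\xi$ take values in $[-1,1]$, so do all members of $R_i\xi$. We have
$$\mathbb E_{u,v}[\chi_S(uv^\top)]=\Pr_v[Sv=0]=2^{-\operatorname{rk}S}.$$
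Hence $R_i$ multiplies the term $\chi_S(B)h_S$ by $(1-2^{i-\operatorname{rk}S})/(1+2^i)$.

Let $t=\lfloor\sqrt\ell\rfloor\le k$ and $\psi=R_0R_1\cdots R_{t-1}\varphi$. This family is $[-1,1]$-valued and has the form required in Lemma 7, with
$$\beta=\prod_{i=0}^{t-1}\frac1{1+2^i}\ge2^{-t(t+1)/2},\qquad\rho_s=\beta\prod_{i=0}^{t-1}(1-2^{i-s}).$$
For $s<t$ one factor vanishes. For $s\ge t$ we have $0<\rho_s\le\beta$, and $\rho_t=\beta\pi_t\ge\beta/4$. Finally, $\ell\ge25$ implies
$$\frac{t(t+1)}2+t+4\le\frac\ell2+\frac32\sqrt\ell+4\le\ell,$$
so that $\varepsilon\le\beta2^{-t-4}$. □

This completes the proof of Theorem 1.

### 4.4 Consequences

**Corollary 1.** *For every integer $a\ge1$ there is a constant $\varepsilon>0$ such that, for all large $k$,*
$$\mathrm{ASLC}_{\mathcal P_k}(\varepsilon)>\Big(\mathrm{ASLC}_{\mathcal F_k}(\varepsilon^a)\cdot\frac{\log|\mathcal F_k|}{\varepsilon}\Big)^a .$$

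*Proof.* Fix $\ell\ge25$ with $(\ell-4)/3>2a(\sqrt{2a\ell}+4)$ and put $\varepsilon=2^{-\ell}$. Compare (3) and (4) as $k\to\infty$, using $\log|\mathcal F_k|=k^2$. □

Suppose that a dimension $d(C_{\mathcal F},\varepsilon)$ bounded the agnostic complexity from above and from below, up to fixed polynomials that may also involve $1/\varepsilon$ and $\log|\mathcal F|$, and up to a polynomial change of $\varepsilon$. Chaining the upper bound for $\mathcal P_k$ with the lower bound for $\mathcal F_k$ would contradict Corollary 1. So the two-sided estimates of [16] have no agnostic analogue in terms of the correlation matrix.

**Corollary 2.** *Let $\varepsilon(n)\to0$ and $\varepsilon(n)=n^{-o(1)}$. There are two parameterized classes with equal correlation matrices such that the first has complexity polynomial in $n$ at accuracy $\varepsilon(n)^a$, for every constant $a$, while the second has complexity $n^{\omega(1)}$ at accuracy $\varepsilon(n)$. For $\varepsilon(n)=2^{-(\log n)^{2/3}}$, the latter bound is $n^{\Omega((\log n)^{1/3})}$.*

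*Proof.* Let $\ell=\lfloor\log(1/\varepsilon(n))\rfloor$ and $k=\lceil(\log n)/\sqrt\ell\,\rceil$. Then $\ell\to\infty$ and $\ell=o(\log n)$, so Theorem 1 applies for large $n$. At accuracy $\varepsilon(n)^a$, the bound (3) is $O(\log n)$. The bound (4) is $\Omega(\log n)\cdot\min\{\sqrt\ell,(\log n)/\ell\}$. □

**Corollary 3.** *For every constant $c\ge1$ there are two parameterized classes with equal correlation matrices such that the first has complexity $(n/\varepsilon)^{O(c)}$ for all $\varepsilon\le1/2$, while the second has complexity $(n/\varepsilon)^{\Omega(c^2)}$ at $\varepsilon=1/n$ for large $n$. The implied constants are absolute.*

*Proof.* Take $k=\max\{13,\lceil c\sqrt{\log n}\,\rceil\}$. In (3), $k\sqrt\ell=O(c(\log n+\ell))$. For $\ell=\lfloor\log n\rfloor$ and large $n$, the bound (4) is $k^2/3-1$. □

Finally, the example separates the absolute loss from the square loss, whatever features are used.

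**Corollary 4.** *Let $\ell\ge3$. Some linear space of functions of dimension at most $2^{2k(\sqrt{2\ell}+4)}$ approximates every concept from $\mathcal F_k$ with mean absolute error at most $2^{-\ell}$. Every linear space that does so with mean squared error at most $2^{-\ell}$ has dimension at least $2^{k\min\{k,\ell-2\}-4}$.*

*Proof.* The first claim was shown in the proof of (3). For the second, let the space have dimension $r$, and put $t=\min\{k,\ell-2\}$. Project the space and the concepts onto the span of the characters of rank $t$. This does not increase any distance.

A projected concept has squared norm $W_t$. Its squared correlation with a fixed unit vector, averaged over $B$, is at most $2^{2-(k+1)t}$ by Lemma 4. Summing over an orthonormal basis of the projected space, we get
$$2^{-t-1}-r\,2^{2-(k+1)t}\le2^{-\ell}\le2^{-t-2}.$$
Hence $r\ge2^{kt-4}$. □

## 5 Massart Noise and Remaining Questions

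A target $\psi$ has *Massart noise of rate $\eta<1/2$* if some concept $f$ satisfies $f(x)\psi(x)\ge1-2\eta$ for all $x$. For such targets, the dependence on the correlation matrix breaks down more drastically and for a simpler reason. We use the familiar idea of placing a hint next to a hard parity problem, compare [11].

**Theorem 2.** *For $n\ge6$ there are two classes of $2^n$ concepts with equal correlation matrices and the following properties. Under Massart noise of any rate $\eta<1/2$, the first is learned exactly by $n$ queries of tolerance $(1-2\eta)/(4n^3)$. The second requires complexity at least $(2^n/3)^{1/3}$ for accuracy $1/4$, already at rate $1/n$.*

*Proof.* Let $r=\lceil\log n\rceil$ and $\beta=2^{-r}$, so that $1/(2n)<\beta\le1/n$. Both classes are indexed by $b\in\mathbb F_2^n$.

For the first class, an instance is, with probability $\beta^2$, a uniform index $i\in\{1,\dots,n\}$ with label $(-1)^{b_i}$. Otherwise it is a uniform affine function $\alpha:\mathbb F_2^n\to\mathbb F_2$ with label $(-1)^{\alpha(b)}$. The correlation of the target with the indicator of $i$ has sign $(-1)^{b_i}$ and absolute value at least $(1-2\eta)\beta^2/n$. This exceeds the tolerance, so $n$ queries reveal $b$.

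For the second class, an instance consists of a uniform index $i$ and independent uniform affine functions $\alpha_0,\dots,\alpha_r$. Write $u_b=(-1)^{b_i}$. The label $f_b$ equals $u_b$ if $\alpha_1(b)=\dots=\alpha_r(b)=0$, and $(-1)^{\alpha_0(b)}$ otherwise.

Given $i$, the labels $f_b$ are pairwise independent with means $\beta u_b$. In both classes, the correlation of the concepts with indices $b\ne b'$ is therefore $\beta^2\,\mathbb E_i(-1)^{b_i+b'_i}$.

The targets $\psi_b=(f_b-\beta u_b)/(1+\beta)$ satisfy $1-2\beta\le f_b\psi_b\le1$ and $\langle f_b,\psi_b\rangle_D=1-\beta\ge1/2$. They are pairwise orthogonal and have norm at most $1$. By Bessel's inequality, Lemma 2 applies with $\gamma=1/4$ and $\lambda=2^{-n}$. □

This example says nothing about the agnostic model. There, the noise may erase the hint in the first class as well, and both classes become exponentially hard.

The agnostic gap in Theorem 1 is quasi-polynomial, and it exceeds every polynomial only when $\varepsilon$ tends to zero. It is optimal for the matrix $C_k$, but we do not know whether other matrices admit an exponential gap. Nor do we know whether agnostic learnability with complexity polynomial in $n$ and $1/\varepsilon$, of unspecified degree, is a property of the correlation matrix. By Corollary 3, a proof that it is must lose at least a square in the degree.
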